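# Through the Bottleneck in a Few Lines: Short Proofs for Low-Dimensional Embedding Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. proved that when each input carries at most $s$ of $K$ labels, a linear classifier on a low-dimensional embedding can fit any sample $\mathcal S$ perfectly, using nearly orthogonal unit label vectors. We give two short proofs of their full theorem, and the only result either one cites is Hoeffding's inequality. The first keeps their construction and reduces its analysis to one tail bound and one identity. The second builds each input embedding by repeatedly correcting a wrong score. It does not involve the sample, and it gives dimension $O(s\log K)$. That dimension was known, but our argument needs no restricted isometry, Maurey sampling or convex separation. Both proofs bound the norm of the input embeddings by $O(\sqrt s)$.

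## 1 Introduction

An embedding-based classifier maps an input $\mathbf x$ to a vector $\phi(\mathbf x)\in\mathbb R^d$ and gives label $k$ the score $\phi(\mathbf x)^\top\mathbf v_k$. The number of labels can be far larger than $d$, so one may ask whether such scores can describe every sparse label set. Guo et al. [9, Theorem 2.1] showed that they can. Their theorem has six conclusions, which control the dimension, the scores, the angles between labels and the lengths of all the vectors.

Their proof estimates the scores, the angles and the input norms one after another. Our main observation is that only the scores need an estimate. The inner product of two label vectors is a score for an input with a single label, and the squared norm of an input embedding is the sum of its relevant scores.

**Contributions.**

1. We prove all six conclusions from one tail bound (Appendix A). This is the shortest proof of the theorem that we know. The original is already short, so the saving is modest. It lies in the analysis, and the construction belongs to [9].

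2. We give a different proof in which the random matrix is chosen without reference to the data (Appendix B). Completing one square then controls the relevant scores, the irrelevant scores and the norm. This proof is somewhat longer than the first. It replaces the two dimension bounds of [9] by the single bound $O(s\log K)$, and it is the simplest proof we know of that stronger statement.

### 1.1 Related Work

Earlier constructions fall into three groups, according to how they produce the input embedding.

**Algebraic constructions** realize all $s$-sparse label sets in about $2s$ dimensions by using polynomials [2, 8, 15]. They do not supply the angle and norm bounds required here.

**Linear constructions** add up random vectors, one for each relevant label. Hsu et al. [11] compress labels in this way, and the same encoder is analyzed in [9, 15]. Garg et al. [6] show that linear encoding and decoding of all $s$-sparse vectors needs a dimension nearly quadratic in $s$ when $K$ is large.

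**Nonlinear constructions** reach dimension $O(s\log K)$. Bounds of this type go back to the width estimates of Kashin and of Garnaev and Gluskin [12, 7], and they also arise in one-probe membership schemes [4]. The work closest to our second proof is that of Bangachev et al. [3]. They apply the Johnson–Lindenstrauss lemma to short signed sums of label vectors, pass to convex hulls by Maurey's lemma, and obtain the input embeddings by separation. They also describe a route through compressed sensing.

Our second proof shares the idea of controlling only short signed sums with [3], and we recall a similar use of lattice points in [13]. Its norm estimate is a weak form of the one in [1]. Its update rule is a form of forward stagewise regression [5], analyzed in the manner of Novikoff's perceptron bound [14]. What we add is the combination of these ingredients into a direct argument.

## 2 Discussion on Low-Dimensional Classifiers

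Let $K\ge2$ and $s\ge1$ be integers. Each input $\mathbf x\in\mathcal X$ determines a label vector $\mathbf y(\mathbf x)\in\{0,1\}^K$, whose support $L_{\mathbf y(\mathbf x)}$ has at most $s$ elements. We write $\mathbf v_1,\dots,\mathbf v_K$ for the columns of $\mathbf V\in\mathbb R^{d\times K}$ and $\mathbf e_1,\dots,\mathbf e_K$ for the standard basis of $\mathbb R^K$. Logarithms are natural, and implied constants are absolute.

A *random sign matrix* is a $d\times K$ matrix with independent entries uniform on $\{\pm1/\sqrt d\}$. Its columns are unit vectors.

We use Hoeffding's inequality [10] in the following form. If $X_1,\dots,X_n$ are independent and $X_j$ lies in an interval of length $2c_j$, then for $u>0$,

$$
\Pr\Big[\sum_j (X_j-\mathbb EX_j)>u\Big(\sum_j c_j^2\Big)^{1/2}\Big]\le e^{-u^2/2}. \tag{1}
$$

The same bound holds for the lower tail.

### 2.1 Existence of Perfect Classifiers

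**Theorem 2.1** (Guo et al. [9]). *For every nonempty $\mathcal S\subseteq\mathcal X$ there are a dimension $d$, a map $\phi:\mathcal X\to\mathbb R^d$ and a matrix $\mathbf V\in\mathbb R^{d\times K}$ with the following properties.*

1. *$d=O(\min\{s\log(K|\mathcal S|),\ s^2\log K\})$.*
2. *$\|\mathbf v_k\|_2=1$ for all $k$.*
3. *$\phi(\mathbf x)^\top\mathbf v_k\ge\frac23$ whenever $\mathbf x\in\mathcal S$ and $k\in L_{\mathbf y(\mathbf x)}$.*
4. *$\phi(\mathbf x)^\top\mathbf v_k\le\frac13$ whenever $\mathbf x\in\mathcal S$ and $k\notin L_{\mathbf y(\mathbf x)}$.*
5. *$\mathbf v_k^\top\mathbf v_l\le\sqrt{2\log(4K^2)/d}$ whenever $k\ne l$.*
6. *$\|\phi(\mathbf x)\|_2=O\big(s(\log K/d)^{1/4}\big)$ for all $\mathbf x\in\mathcal S$.*

The proof is in Appendix A. Item 1 gives $\sqrt s=O(s(\log K/d)^{1/4})$, so item 6 follows from the plainer bound $\|\phi(\mathbf x)\|_2=O(\sqrt s)$. Both of our proofs establish this bound. When $d$ has order $s\log K$, it improves on the $O(s^{3/4})$ of item 6.

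## 3 Removing the Sample Set

The two terms in item 1 are two ways of counting the label sets in a union bound. That count becomes unnecessary if the encoder may correct its own errors. When a score is too low, the encoder below adds a fixed multiple of that label's vector. When a score is too high, it subtracts one.

---

**Algorithm 1** Encoding by correction

1. **Input:** a matrix $\mathbf V$ with unit columns and a label vector $\mathbf y$
2. $\mathbf z\leftarrow\mathbf 0\in\mathbb Z^K$
3. **while** $\mathbf g=\mathbf V^\top\mathbf V\mathbf z-3\mathbf y$ has a coordinate with $|g_k|>1$ **do**
4. $\qquad\mathbf z\leftarrow\mathbf z-\operatorname{sign}(g_k)\,\mathbf e_k$ for the least such $k$
5. **return** $\phi=\mathbf V\mathbf z/3$

---

If the algorithm stops, then $\mathbf V^\top\phi-\mathbf y=\mathbf g/3$ has all its entries in $[-\frac13,\frac13]$, which gives items 3 and 4. Theorem B.1 shows that, for a suitable $\mathbf V$ with $O(s\log K)$ rows, it stops after fewer than $36s$ updates on every $s$-sparse label vector.

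## 4 Comparison with Previous Proofs

**The theorem as stated.** The proof in [9] derives one failure estimate for scores and another for pairs of labels. It then expands $\|\phi(\mathbf x)\|_2^2$ as a double sum and inserts the pair bound. Appendix A uses one estimate for both kinds of event and has no double sum to bound. It also supplies a factor $K$, for the choice of label, that is missing from the first union bound in [9]. That omission does not affect the truth of their theorem.

**The sample-free form.** Algorithm 1 visits only short integer vectors. An estimate on that finite set therefore suffices, and nothing has to be extended to a convex hull. This removes the Maurey and separation steps of [3]. The argument also yields item 5 with its exact constant. The theorem of [3] is more general in another direction, since it treats arbitrary relevance matrices and nearly preserves the optimal margin.

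## 5 Conclusions

One bound on the scores of a random sign matrix is enough to prove the whole theorem of Guo et al. With a short correction loop in the encoder, the same random ensemble handles all sparse label sets at once in dimension $O(s\log K)$. Both results concern what an embedding can represent, and neither addresses how to learn $\phi$ from input features.

# Supplementary Material

## A Existence of Perfect Classifiers

**Theorem A.1.** *Let $N\ge1$ be the number of distinct label vectors occurring in $\mathcal S$. Then Theorem 2.1 holds with $d=\lceil18s\log(6KN)\rceil$ and with $\|\phi(\mathbf x)\|_2^2\le 4s/3$ on $\mathcal S$.*

*Proof.* Item 1 holds because $N\le\min\{|\mathcal S|,(K+1)^s\}$. Let $\mathbf V$ be a random sign matrix, which gives item 2. Put $\phi(\mathbf x)=\mathbf V\mathbf y(\mathbf x)$ and $\mathbf E=\mathbf V^\top\mathbf V-\mathbf I$.

Fix $\mathbf z\in\mathbb R^K$. Given $\mathbf v_k$, the coordinate $(\mathbf E\mathbf z)_k=\sum_{l\ne k}\sum_{i}z_lV_{ik}V_{il}$ is a sum of independent centered terms $\pm z_l/d$, whose squares add up to at most $\|\mathbf z\|_2^2/d$. Applying (1) to both tails of the $K$ coordinates gives, for $0<\delta<1$,

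$$
\Pr\Big[\|\mathbf E\mathbf z\|_\infty>\|\mathbf z\|_2\sqrt{2\log(2K/\delta)/d}\Big]\le\delta. \tag{2}
$$

Use (2) with $\delta=\frac1{2K}$ for each of the $K$ basis vectors and with $\delta=\frac1{3N}$ for each of the $N$ label vectors. The failure probabilities total at most $\frac56$, so some $\mathbf V$ meets all these bounds.

The bounds for the basis vectors give item 5. The bounds for the label vectors give $\|\mathbf V^\top\phi(\mathbf x)-\mathbf y(\mathbf x)\|_\infty\le\frac13$ on $\mathcal S$, and hence items 3 and 4. They also give

$$
\|\phi(\mathbf x)\|_2^2=\sum_{k\in L_{\mathbf y(\mathbf x)}}\phi(\mathbf x)^\top\mathbf v_k\le\frac{4s}3,
$$

which implies item 6 because $d=O(s^2\log K)$. $\square$

## B Analysis of Encoding by Correction

This section is independent of Appendix A.

**Theorem B.1.** *Let $d=\lceil530s\log(2K+1)\rceil$. There is a matrix $\mathbf V$ satisfying items 2 and 5 with the following property. For every $\mathbf y\in\{0,1\}^K$ with at most $s$ ones, Algorithm 1 makes fewer than $36s$ updates and returns a vector $\phi$ with*

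$$
\|\mathbf V^\top\phi-\mathbf y\|_\infty\le\tfrac13,\qquad\|\phi\|_2\le4\sqrt s.
$$

*In particular, Theorem 2.1 holds for every $\mathcal S$ with $d=O(s\log K)$.*

*Proof.* **The matrix.** We show that, with positive probability, a random sign matrix satisfies item 5 and

$$
\|\mathbf V\mathbf z\|_2\ge\tfrac12\|\mathbf z\|_2\qquad\text{for all }\mathbf z\in\mathbb Z^K\text{ with }\|\mathbf z\|_1\le36s. \tag{3}
$$

For $k\ne l$, the product $\mathbf v_k^\top\mathbf v_l$ is an average of $d$ independent uniform signs. By (1), item 5 fails with probability at most $\binom K2/(4K^2)<\frac18$.

For a fixed $\mathbf z\ne\mathbf 0$, the variables $X_i=\sqrt d\,(\mathbf V\mathbf z)_i/\|\mathbf z\|_2$ are independent. They satisfy $\mathbb EX_i^2=1$ and $\mathbb EX_i^4=3-2\|\mathbf z\|_4^4/\|\mathbf z\|_2^4\le3$. Since $\min\{t,2\}\ge t-t^2/8$, the variables $\min\{X_i^2,2\}\in[0,2]$ have mean at least $\frac58$. Their average is at most $\|\mathbf V\mathbf z\|_2^2/\|\mathbf z\|_2^2$, so (1) with $u=\frac38\sqrt d$ gives

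$$
\Pr\big[\|\mathbf V\mathbf z\|_2^2<\tfrac14\|\mathbf z\|_2^2\big]\le e^{-9d/128}\le(2K+1)^{-37s}.
$$

Each $\mathbf z$ in (3) is a sum of $36s$ elements of $\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_K\}$, so there are at most $(2K+1)^{36s}$ such vectors. Thus (3) fails with probability at most $(2K+1)^{-s}\le\frac15$. Fix a matrix $\mathbf V$ satisfying both requirements.

**The encoder.** Let $Q(\mathbf z)=\|\mathbf V\mathbf z\|_2^2-6\,\mathbf y^\top\mathbf z$. It starts at $0$, and an update at coordinate $k$ changes it by $1-2|g_k|<-1$. Through the first $36s$ updates we have $\|\mathbf z\|_1\le36s$. Cauchy–Schwarz and (3) then give $\mathbf y^\top\mathbf z\le2\sqrt s\,\|\mathbf V\mathbf z\|_2$, and therefore

$$
Q(\mathbf z)\ge\big(\|\mathbf V\mathbf z\|_2-6\sqrt s\big)^2-36s. \tag{4}
$$

After $36s$ updates we would have $Q(\mathbf z)<-36s$, contradicting (4). So the algorithm stops earlier, and its stopping condition is the claimed bound on the scores. At that point $Q(\mathbf z)\le0$, so (4) gives $\|\mathbf V\mathbf z\|_2\le12\sqrt s$, that is, $\|\phi\|_2\le4\sqrt s$.

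To deduce Theorem 2.1, let $\phi(\mathbf x)$ be the output on $\mathbf y(\mathbf x)$. Items 1–5 are immediate. Item 6 holds because $s(\log K/d)^{1/4}=\Theta(s^{3/4})$. $\square$
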